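\documentclass[reprint,nofootinbib,amsmath,amssymb,aps]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{lemma*}{Lemma}
\newtheorem*{corollary*}{Corollary}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\hOm}{\hat{\mathbf{\Omega}}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Loss}{\mathcal{L}}

\begin{document}

\title{Deriving the continuous-time loss of probability flow inference from a single coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fitting a diffusion process to cross-sectional snapshots is an ill-posed problem, since different forces can generate the same marginals. Maddu, Chard\`es and Shelley showed that, for Ornstein-Uhlenbeck processes, the regularized Wasserstein loss of probability flow inference has an explicit and strongly convex continuous-time limit. Their proof, like the shorter ones available from Bures-Wasserstein geometry, rests on the exact solution of the transport problem between two Gaussians. We prove the theorem without solving that problem. Rotating the samples before they are pushed forward gives a coupling whose displacement is, to first order, a gradient. One identity, obtained by expanding two squares, shows that the cost of this coupling is optimal up to an error of fourth order in the time step. The proof uses no matrix square root, no optimal map and no second-order expansion, and it also gives a rate of convergence.
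\end{abstract}
\maketitle

\section{Introduction}

When a measurement destroys the sample, as in single-cell sequencing, a stochastic process can be seen only through its marginals at a few times. Probability flow inference (PFI) \cite{maddu} fits a force field to such data by moving each snapshot along a deterministic flow and comparing the result with the next snapshot. The comparison uses the Wasserstein distance
\begin{equation}
\W_2^2(\mu,\nu)=\inf_{\bb X\sim\mu,\;\bb Y\sim\nu}\E\|\bb Y-\bb X\|^2, \label{eq:W}
\end{equation}
where the infimum runs over all couplings of $\mu$ and $\nu$. The main theorem of Maddu, Chard\`es and Shelley \cite{maddu} computes the limit of the regularized loss for Ornstein-Uhlenbeck (OU) processes as the time step $\Delta t$ vanishes, and shows that this limit has a unique minimizer. An analogue for processes with growth is given in \cite{zhang}.

The difficulty of the theorem is to find the leading term of $\W_2^2$ between two Gaussians that separate from a common starting point. The proof in \cite{maddu} begins with the closed formula for this distance \cite{dowson,olkin}, which contains two nested matrix square roots. Both are expanded to second order, and the resulting sums over eigenvalues are symmetrized until most of their terms cancel.

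The term that survives is the Bures-Wasserstein metric tensor \cite{hubner,takatsu}, for which shorter derivations are known. Malag\`o, Montrucchio and Pistone \cite[Sec.~2]{malago} differentiate the closed formula twice, using the derivative of the square root and identities for the Lyapunov operator. Takatsu \cite{takatsu} and Bhatia, Jain and Lim \cite{bhatia} obtain the tensor from a Riemannian submersion and identify its geodesic distance with the closed formula. One can also linearize the equation satisfied by the optimal map, much as Brugnerotto, Lavenant and Zhang \cite{brugnerotto} do for the entropic problem. That calculation is brief, but only once the map has been constructed, proved optimal and shown to depend smoothly on the covariances. Each of these routes therefore needs the exact solution of the Gaussian transport problem. The general theory of Wasserstein tangent spaces \cite[Sec.~8.4]{ags} does without it, at the price of much heavier analysis.

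We give a proof that starts from the definition, Eq.~(\ref{eq:W}), and never finds an optimal coupling. First, we write down one explicit coupling of the predicted and true marginals, and compute its displacement to first order in $\Delta t$. We then show, by expanding two squares, that no coupling is cheaper by more than $O(\Delta t^4)$. The theorem follows by summing over time steps.

Both steps have classical roots. The splitting of a velocity into a gradient and a measure-preserving part goes back to Brenier \cite{brenier} and Otto \cite{otto}. Its matrix form is in \cite[Prop.~1]{malago}, and optimizing over rotations of a Gaussian factor is the Procrustes formulation of \cite[Thm.~1]{bhatia}. Our lower bound is an instance of weak Kantorovich duality, in the spirit of Knott and Smith \cite{knott}. Li, Cheng and Wong \cite[Thm.~5.1]{li} likewise use a duality gap, built from a convex conjugate, to compare a flow with an optimal map. Our contribution is to pair the first-order rotation with a dual bound that needs no conjugate, inverse or positivity condition, so that the exact solution is never required.

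\section*{Methodology}

\subsection*{Problem statement}

We keep the setting of \cite{maddu}. The data come from the OU process
\begin{equation}
d\bb x=\Om\bb x\,dt+\sqrt{2\bb D}\,d\bb W,\quad \bb x_0\sim\mathcal N(\bb m_0,\Sig_0),
\end{equation}
in $\mathbb R^d$, with $\bb D$ symmetric positive semi-definite and $\Sig_0$ positive definite. Its marginals are $p_t=\mathcal N(\bb m_t,\Sig_t)$, where \cite{sarkka}
\begin{equation}
\dot{\bb m}_t=\Om\bb m_t,\quad \dot{\Sig}_t=\Om\Sig_t+\Sig_t\Om^T+2\bb D. \label{eq:moments}
\end{equation}
The covariance remains positive definite, because $\Sig_t\succeq e^{\Om t}\Sig_0e^{\Om^Tt}$. We write $\Sig_t=\sum_i\sigma_{i,t}^2\bb w_{i,t}\bb w_{i,t}^T$ with orthonormal $\bb w_{i,t}$. Given a horizon $T>0$, we observe $n$ independent samples of $p_{t_k}$ at each time $t_k=k\Delta t$, for $0\le k\le K=\lfloor T/\Delta t\rfloor$.

\subsection*{Probability flow inference}

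The model consists of a linear force $\hOm\bb x$ and a fixed symmetric diffusion matrix $\hat{\bb D}$, which may differ from $\bb D$. With the exact score $-\Sig_t^{-1}(\bb x-\bb m_t)$, the true and inferred probability flows have velocities
\begin{equation}
\begin{aligned}
\bb v_t(\bb x)&=\Om\bb x+\bb D\Sig_t^{-1}(\bb x-\bb m_t),\\
\hat{\bb v}_t(\bb x)&=\hOm\bb x+\hat{\bb D}\Sig_t^{-1}(\bb x-\bb m_t).
\end{aligned}\label{eq:velocities}
\end{equation}
The prediction $\hat p_{t+\Delta t}$ is the image of $p_t$ under the flow of $\hat{\bb v}$ from $t$ to $t+\Delta t$, or under one Euler step of this flow. Both versions appear in \cite{maddu}, and we treat them together. For a linear force the Jacobian penalty of PFI is proportional to $\|\hOm\|_F^2$, and the loss is
\begin{equation}
\Loss_{\Delta t,K}=\sum_{k=1}^K\W_2^2(\hat p_{t_k},p_{t_k})+\lambda K\Delta t^2\|\hOm\|_F^2, \label{eq:loss}
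\end{equation}
with $\lambda\ge0$. At finite $n$, each $p_{t_k}$ is replaced by the empirical measure of its samples.

\subsection*{Analytical result for the Ornstein-Uhlenbeck process}

\paragraph*{The limiting loss.} The following statement, proved in App.~\ref{app:proof}, is Theorem~1 of \cite{maddu} with an error bound added. The limits are taken in the same order as in the original proof. The stability of $\Om$, which is assumed there, is not needed.

\begin{theorem}\label{thm:main}
Let $\bb A=\hOm-\Om$ and $\bb P=\int_0^T\bb m_t\bb m_t^T\,dt$. As $n\to\infty$ and then $\Delta t\to0$, the rescaled loss $\Loss_{\Delta t,K}/\Delta t$ converges to
\begin{align}
\Loss={}&\mathrm{tr}\big(\bb A\bb P\bb A^T+\lambda T\hOm\hOm^T\big)\notag\\
&+\int_0^T\sum_{i,p}\frac{\sigma_{i,t}^2}{(\sigma_{i,t}^2+\sigma_{p,t}^2)^2}
\Big(\bb w_{i,t}^T\big[\sigma_{p,t}^2\bb A\notag\\
&\qquad\quad+\sigma_{i,t}^2\bb A^T+2(\hat{\bb D}-\bb D)\big]\bb w_{p,t}\Big)^2dt. \label{eq:limit}
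\end{align}
The first limit holds almost surely. The second has error $O(\Delta t)$, uniformly for $\hOm$ in bounded sets. If $\lambda>0$, then $\Loss$ is a strongly convex function of $\hOm$ and has exactly one minimizer in $\mathbb R^{d\times d}$.
\end{theorem}

\paragraph*{The coupling.} The obvious way to couple $p_{t+\Delta t}$ and $\hat p_{t+\Delta t}$ is to send the same point $\bb X\sim p_t$ along both flows. The two images then differ by about $\Delta t\,(\hat{\bb v}_t-\bb v_t)(\bb X)$. This coupling is wasteful, because part of the velocity error only circulates mass along the level ellipsoids of $p_t$. We cancel that part by moving $\bb X$ in the opposite direction along its ellipsoid before applying the inferred flow, which does not change its law. When $\Sig_t$ is isotropic this motion is an ordinary rotation, and it removes the skew-symmetric part of $\bb A$. The remaining error is an affine field with a symmetric matrix, and its mean square is the integrand of the loss.

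\section*{Discussion}

We have derived the continuous-time loss from a first-order Taylor expansion of linear flows and one algebraic identity. The saving comes from expanding the displacement rather than the distance. In the closed formula for $\W_2^2$, a quantity of order $\Delta t^2$ appears as a difference of terms of order one, so two orders must cancel before it becomes visible. The displacement is already of order $\Delta t$, and it suffices to square its leading term. Means and covariances are handled together, and no separate argument is needed to let both Gaussians move.

The proof also explains the identifiability criterion of \cite{maddu}: for $\lambda=0$, the loss vanishes exactly when the velocity error is a pure circulation at every time. For $\lambda>0$, the uniform error bound shows that minimizers of the discrete loss approach the minimizer of $\Loss$ (App.~\ref{app:minimizers}).

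Like Theorem~1 of \cite{maddu}, our result concerns the Wasserstein distance. The Sinkhorn variant and the finite-sample corrections in the appendix of that paper are separate statements, which we do not revisit. A derivation of the corresponding entropic metric tensor can be found in \cite[Thm.~3.1]{brugnerotto}.

\appendix
\onecolumngrid

\section{Proofs for the Ornstein-Uhlenbeck process}

\subsection{Notation and preliminaries}\label{app:prelim}

We write $h=\Delta t\le T$. For a random vector, $O(h^j)$ denotes a bound on its $L^2$ norm. All implied constants are uniform in $h$, in $t\in[0,T-h]$, and in $\hOm$ ranging over a bounded set.

\paragraph*{Affine flows.} Under an affine equation $\dot{\bb x}=\bb G_s\bb x+\bb a_s$, a Gaussian law stays Gaussian. Its mean solves the same equation, and its covariance solves $\dot{\bb C}=\bb G_s\bb C+\bb C\bb G_s^T$. We use this twice.
\begin{itemize}
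\item[(a)] The flow $\Phi_t$ of $\bb v$ from $t$ to $t+h$ sends $p_t$ to $p_{t+h}$. Indeed, by Eq.~(\ref{eq:moments}), the pair $(\bb m_s,\Sig_s)$ solves the moment equations of $\bb v$, for which $\bb G_s=\Om+\bb D\Sig_s^{-1}$.
\item[(b)] If $\bb J\Sig+\Sig\bb J^T=0$, the map $\bb x\mapsto\bb m+e^{h\bb J}(\bb x-\bb m)$ preserves $\mathcal N(\bb m,\Sig)$. Indeed, $(\bb m,\Sig)$ is a constant solution of the moment equations of $\dot{\bb x}=\bb J(\bb x-\bb m)$.
\end{itemize}
Let $\hat\Phi_t$ be the flow of $\hat{\bb v}$ from $t$ to $t+h$, or its Euler step. The fields in Eq.~(\ref{eq:velocities}) are affine, with coefficients that are smooth on $[0,T]$. For $\bb X\sim p_t$, Taylor's formula therefore gives
\begin{equation}
\Phi_t(\bb X)=\bb X+h\,\bb v_t(\bb X)+O(h^2),\qquad
\hat\Phi_t(\bb X)=\bb X+h\,\hat{\bb v}_t(\bb X)+O(h^2). \label{eq:taylor}
\end{equation}

\paragraph*{Nearly optimal couplings.} The next lemma takes the place of the closed formula for $\W_2$.

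\begin{lemma*}
Let $\bb u(\bb x)=\bb a+\bb M\bb x$ with $\bb M$ symmetric, and set
\[
c(\bb x,\bb y)=\tfrac12\|\bb y-\bb x-\bb u(\bb x)\|^2+\tfrac12\|\bb y-\bb x-\bb u(\bb y)\|^2 .
\]
Every coupling $(\bb X,\bb Y)$ of two laws $\mu,\nu$ with finite second moments satisfies
\[
\E\|\bb Y-\bb X\|^2-\E\,c(\bb X,\bb Y)\;\le\;\W_2^2(\mu,\nu)\;\le\;\E\|\bb Y-\bb X\|^2 .
\]
\end{lemma*}

\begin{proof}
Put $\phi(\bb x)=2\bb a\cdot\bb x+\bb x^T\bb M\bb x$. Since $\bb M$ is symmetric, $(\bb y-\bb x)\cdot(\bb u(\bb x)+\bb u(\bb y))=\phi(\bb y)-\phi(\bb x)$. Expanding the two squares in $c$ then gives
\[
\|\bb y-\bb x\|^2-c(\bb x,\bb y)=\phi(\bb y)-\tfrac12\|\bb u(\bb y)\|^2-\phi(\bb x)-\tfrac12\|\bb u(\bb x)\|^2 .
\]
The right side is a function of $\bb y$ plus a function of $\bb x$, so its expectation is the same for all couplings. As $c\ge0$, this common value is at most the cost of any coupling, which is the lower bound. The upper bound follows from Eq.~(\ref{eq:W}).
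\end{proof}

\subsection{Proof of Theorem 1}\label{app:proof}

\begin{theorem*}
Almost surely, $\lim_{n\to\infty}\Loss_{h,K}/h=\Loss+O(h)$, with $\Loss$ given by Eq.~(\ref{eq:limit}). If $\lambda>0$, then $\Loss$ is strongly convex in $\hOm$ and has exactly one minimizer.
\end{theorem*}

\begin{proof}
Convergence in $\W_2$ is equivalent to weak convergence together with convergence of second moments \cite[Thm.~6.9]{villani}. By the law of large numbers, the empirical snapshots thus converge almost surely in $\W_2$, and so do their images under the affine maps $\hat\Phi_{t_k}$. At fixed $h$, the limit $n\to\infty$ is therefore Eq.~(\ref{eq:loss}) with the exact marginals.

\emph{Splitting the velocity error.} Fix $t$, drop it from the notation, and write matrices in the basis $(\bb w_i)$. By Eq.~(\ref{eq:velocities}),
\[
\hat{\bb v}(\bb x)-\bb v(\bb x)=\bb A\bb m+\bb F(\bb x-\bb m),\qquad \bb F=\bb A+(\hat{\bb D}-\bb D)\Sig^{-1}.
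\]
Read entry by entry, the linear equation $\bb S\Sig+\Sig\bb S=\bb F\Sig+\Sig\bb F^T$ has the unique solution
\begin{equation}
S_{ip}=\frac{\sigma_p^2A_{ip}+\sigma_i^2A_{pi}+2(\hat{\bb D}-\bb D)_{ip}}{\sigma_i^2+\sigma_p^2}. \label{eq:S}
\end{equation}
The matrix $\bb S$ is symmetric, so $\bb J=\bb S-\bb F$ satisfies $\bb J\Sig+\Sig\bb J^T=0$. As the unique solution of a linear system with smooth coefficients, $\bb S$ is smooth in $(t,\hOm)$, whether or not the eigenvectors are. In particular, $\bb S$ and $\bb J$ are uniformly bounded.

\emph{The coupling.} Take $\bb X\sim p_t$ and set
\[
\bb Y=\Phi(\bb X),\qquad \hat{\bb Y}=\hat\Phi\big(\bb m+e^{h\bb J}(\bb X-\bb m)\big).
\]
Then $\bb Y\sim p_{t+h}$ by (a), and $\hat{\bb Y}\sim\hat p_{t+h}$ by (b). From Eq.~(\ref{eq:taylor}), $e^{h\bb J}=\bb I+h\bb J+O(h^2)$ and $\bb F+\bb J=\bb S$, we get
\[
\hat{\bb Y}-\bb Y=\bb u(\bb X)+O(h^2),\qquad\text{where }\ \bb u(\bb x)=h\big[\bb A\bb m+\bb S(\bb x-\bb m)\big].
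\]
Both $\bb Y$ and $\hat{\bb Y}$ equal $\bb X+O(h)$, so both $\bb u(\bb Y)$ and $\bb u(\hat{\bb Y})$ equal $\bb u(\bb X)+O(h^2)$. For this $\bb u$ we thus have $\E\,c(\bb Y,\hat{\bb Y})=O(h^4)$, and the lemma gives
\begin{equation}
\W_2^2(\hat p_{t+h},p_{t+h})=\E\|\bb u(\bb X)\|^2+O(h^3)=h^2g_t+O(h^3), \label{eq:onestep}
\end{equation}
with
\begin{equation}
g_t=\|\bb A\bb m\|^2+\mathrm{tr}(\bb S\Sig\bb S)=\|\bb A\bb m\|^2+\sum_{i,p}\sigma_i^2S_{ip}^2 . \label{eq:g}
\end{equation}

\emph{Summing over time.} The function $g_t$ is smooth in $(t,\hOm)$, and $0\le T-Kh<h$. Hence
\[
\frac{\Loss_{h,K}}{h}=h\sum_{k=0}^{K-1}g_{t_k}+\lambda Kh\|\hOm\|_F^2+O(h)=\int_0^Tg_t\,dt+\lambda T\|\hOm\|_F^2+O(h).
\]
By Eqs.~(\ref{eq:S}) and (\ref{eq:g}), the right side is $\Loss+O(h)$. Finally, each $g_t$ is a sum of squares of affine functions of $\hOm$. So $\Loss$ is a quadratic polynomial whose Hessian is at least $2\lambda T$ times the identity. For $\lambda>0$ it is strongly convex and has exactly one minimizer.
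\end{proof}

\subsection{Convergence of the minimizers}\label{app:minimizers}

\begin{corollary*}
Fix $\lambda>0$ and let $\hOm_*$ minimize $\Loss$. Any minimizer $\hOm_h$ of Eq.~(\ref{eq:loss}), taken with the exact marginals, satisfies $\|\hOm_h-\hOm_*\|_F^2=O(h)$.
\end{corollary*}

\begin{proof}
Since $Kh\ge T/2$, comparison with $\hOm=0$ gives $\tfrac12\lambda T\|\hOm_h\|_F^2\le\Loss_{h,K}(0)/h=O(1)$. The minimizers therefore stay in a bounded set, on which the error in Theorem~\ref{thm:main} is uniform. By the Hessian bound,
\[
\lambda T\|\hOm_h-\hOm_*\|_F^2\le\Loss(\hOm_h)-\Loss(\hOm_*)=\frac{\Loss_{h,K}(\hOm_h)-\Loss_{h,K}(\hOm_*)}{h}+O(h),
\]
and the fraction on the right is at most zero.
\end{proof}

\end{document}
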